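# An Example of Zero Calibration Tolerance in the Surface Code with Coherent Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Field theory predicts that calibrated and miscalibrated decoders of the surface code have different phase diagrams under coherent errors. We prove that this separation occurs, and can be total, in an anisotropic example. We take the square-lattice code on a cylinder of even circumference and rotate every horizontal qubit by π/4. At any fixed aspect ratio, the optimal Pauli decoding fidelity tends to 1, both for a uniform vertical angle θ in (0, π/4) and for Gaussian vertical angles of mean π/4. For Gaussian angles, every fixed relative miscalibration 0 < |ε| ≤ 1/2 sends the fidelity of the likelihood decoder to 1/2. This failure persists when the horizontal angles have a sufficiently small variance. For uniform angles, we prove failure for every mismatch outside an explicit exceptional set, provided the decoder uses a level broadening, which may be stretched-exponentially small. Nevertheless, one efficient decoder that does not know θ succeeds on any compact subinterval of (0, π/4). The isotropic model is not covered.

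## I. Introduction

Decoding the surface code means inferring the homology class of an error from its syndrome [1]. For coherent Z rotations, the probability of a class is a squared free-fermion amplitude [2,3]. A decoder can exploit the interference in this amplitude, but evaluating it requires the rotation angles.

Yan, Bao and Vijay [4] argued that the accuracy of these angles changes the universality class. Their sigma model has replica limit n → 1 for a calibrated decoder and n → 0 for a miscalibrated one. They proposed that the first decodes up to θ = π/4, while the second has a non-decodable thermal metal phase. They also raised the possibility of decoders that learn the error model from the syndrome.

In this work, we ask how large the cost of miscalibration can be. We give translation-invariant examples in which it is as large as possible: in the thermodynamic limit, an arbitrarily small error in the angles turns perfect recovery into a random guess. The proofs use no replicas.

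### A. Overview

We use the cylinder of Ref. [4], with rough boundaries, even circumference L and height T ≥ 3. The error is $\prod_\ell e^{i\theta_\ell Z_\ell}$. We consider anisotropic versions of the two models studied there.

- **Uniform model.** Horizontal edges have angle π/4 and vertical edges have angle θ ∈ (0, π/4). The decoder assumes angles π/4 and θ′ ∈ (0, π/4).
- **Gaussian model.** The angles are independent Gaussians of mean π/4, with variance $g_v>0$ on vertical edges and $g_h\ge0$ on horizontal edges. As in Ref. [4], the estimates obey $\pi/4-\theta_\ell=(1+\epsilon)(\pi/4-\theta'_\ell)$. We take |ε| ≤ 1/2 and average fidelities over the angles.

We write $\mathcal F_{\rm opt}$ and $\mathcal F_{\rm sub}$ for the fidelities obtained by sampling a class from the true and the estimated posterior. Positive constants c, C may depend on θ, θ′ or $g_v$, but not on L, T or ε.

**Theorem 1.** *In the uniform model, and in the Gaussian model with $g_h=0$,*
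$$1-\mathcal F_{\rm opt}\le Ce^{-cT/\sqrt L}.\tag{1}$$
*(a) In the uniform model, fix a compact interval in (0, π/4). A single polynomial-time decoder has infidelity at most $C\sqrt L\,e^{-cT/\sqrt L}$ for every θ in the interval, with constants depending only on the interval.*

*(b) In the Gaussian model with $g_h=0$ and $|\epsilon|\le L^{-1/2}$, some decoder that knows only the estimated gates $e^{i\theta'_\ell Z}$ also satisfies Eq. (1).*

In the uniform model, the two estimated coset probabilities are proportional to det(1 ± U′) for an orthogonal transfer matrix U′. The *broadened* decoder uses det(1 + ω ± U′) instead. Its fidelity is $\mathcal F_\omega$, so $\mathcal F_0=\mathcal F_{\rm sub}$. Call (θ, θ′) *generic* if neither angle is a multiple of π/16 and θ′ ∉ {θ, π/4 − θ}.

**Theorem 2.** *Consider the uniform model.*

*(a) If θ′ = θ, then $1-\mathcal F_\omega\le Ce^{-cT/\sqrt L}+(1+\omega)^{2T}-1$. If (θ, θ′) is generic, L is sufficiently large, $\sqrt L\le T\le L^2$ and $\omega\ge e^{-L^{1/50}}$, then*
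$$|\mathcal F_\omega-\tfrac12|\le e^{-L^{1/50}}.$$
*(b) If (θ, θ′) is generic and L → ∞ at fixed T, then $\mathcal F_{\rm sub}\to1/2$, whereas $\limsup\,(1-\mathcal F_{\rm opt})\le CT^{-1/4}$.*

For example, take $\omega=L^{-10}$ at a fixed aspect ratio. The limiting fidelity is 1 at θ′ = θ and 1/2 at every generic pair.

**Theorem 3.** *In the Gaussian model, let ε ≠ 0 and $0\le g_h\le c\,\epsilon^8$. Every Pauli decoder that uses only the syndrome and the estimated gates satisfies*
$$|\mathcal F-\tfrac12|\le CL^2T\,e^{-c\epsilon^2\min(L,T)}.$$
*This includes $\mathcal F_{\rm sub}$, with no broadening.*

Thus the suboptimal decoder has a non-decodable phase on an open set of parameters $(g_h,g_v,\epsilon)$. At $g_h=0$ and fixed aspect ratio, Theorems 1(b) and 3 show that the calibration accuracy this class of decoders needs is $L^{-1/2}$, up to a factor of order $\sqrt{\log L}$.

We next relate these results to earlier work. The network description is due to Ref. [3], and Ref. [5] studied numerically a setting that amounts to mismatched decoding. References [6,7] support the optimal threshold π/4 by field theory and simulation, and Ref. [6] also treats a two-angle model. Rigorous positive thresholds are known for weak coherent errors [8,9]. Misinformed decoding of Pauli noise is studied in Ref. [10], and calibration from syndrome data in Ref. [11]. We know of no earlier proof of the separation predicted in Ref. [4] in the thermodynamic limit.

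Our proofs borrow three ideas. The first is the unitarity of the Ising transfer matrix at coupling iπ/4, familiar from kicked Ising chains [12]. The second is the entropy method for random walks on groups [13]. The third is the orthogonality of Pauli paths [14].

### B. Organization

Section II fixes notation, and Sec. III reduces decoding to a random orthogonal circuit. Section IV proves the decodability statements. Sections V and VI prove failure for uniform and Gaussian angles, and Sec. VII discusses what remains open. Theorem 2(b) and two technical lemmas are proved in the appendices.

## II. Setup

### A. Coset probabilities

The vertices are (x, j), with $x\in\mathbb Z_L$ and 1 ≤ j ≤ T − 1. For 0 ≤ j ≤ T − 1, the vertical edge (x, j) joins rows j and j + 1. Rows 0 and T are the rough boundaries. A *cycle* is an edge set of even degree at every vertex. It is *trivial* if it is a sum of plaquettes. A full column of vertical edges is a nontrivial cycle ζ.

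The class of an error chain m has probability $\mathcal Q(m)=|\mathcal Z_\theta(m)|^2$, where
$$\mathcal Z_\theta(m)=\sum_{\mathcal C:\ \mathcal C+m\ \text{trivial}}\ \prod_{\ell\in\mathcal C}i\sin\theta_\ell\prod_{\ell\notin\mathcal C}\cos\theta_\ell .$$
There are $2^{L(T-1)+1}$ classes. Hence $q(m)=2^{L(T-1)+1}\mathcal Q(m)$ has mean one for uniform m.

### B. Decoding algorithms

Any Pauli decoder can be run as follows. Draw m uniformly among the chains with the observed syndrome. Apply $Z^m$ with probability (1 + σ)/2, and apply $Z^{m+\zeta}$ otherwise. Here σ ∈ [−1, 1] depends on m and possibly on auxiliary randomness. The fidelity is
$$\mathcal F=\tfrac12+\tfrac14\,\mathbb E\big[(q(m)-q(m+\zeta))\,\sigma\big],\tag{2}$$
where m is uniform under $\mathbb E$.

The maximum-likelihood decoder maximizes Eq. (2). Since 2ab/(a + b) ≤ 2 min(a, b), we have $1-\mathcal F_{\rm opt}\le2(1-\mathcal F_{\rm ML})$. To prove Eq. (1), it therefore suffices to exhibit one good decoder.

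## III. Transfer matrix around the cylinder

In Secs. III–V all horizontal angles equal π/4. Put N = 2T, and let $\mathcal D$ be the group of diagonal N × N sign matrices of determinant one.

**Lemma 1.** *A uniform chain m can be coupled to independent uniform $\Theta_1,\dots,\Theta_L\in\mathcal D$ so that, simultaneously for all vertical angles,*
$$q(m)=\tfrac12\det(1+U),\qquad q(m+\zeta)=\tfrac12\det(1-U),\qquad U=V_L\Theta_L\cdots V_1\Theta_1 .$$
*The layer $V_t$ acts on a ring of N sites. It rotates the pairs {y, y + 1} with y ≡ t − 1 mod 2 by angles $\pm2\theta_\ell$, where ℓ runs over the vertical edges of column t. The orientations ± depend only on y.*

*Proof.* Every class has the same positive number of representatives supported on vertical edges. Choose one uniformly and call it m. Then $|\mathcal Z_\theta(m)|=|\mathcal Z_{\theta+\pi m/2}(0)|$.

The amplitude $\mathcal Z_\theta(0)$ is the average of $\exp(i\sum_\ell\theta_\ell\tau\tau')$ over Ising spins on the vertices. Row 0 is pinned to +1, and row T shares one free spin.

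We transfer in the x direction, on T qubits. A horizontal bond is $\sqrt2\,e^{-i\pi X_j/4}$ up to a phase. A vertical bond is $e^{i\theta Z_jZ_{j+1}}$, with $Z_0=1$. Collecting factors of two, q is half the squared modulus of the trace of this unitary circuit.

Define Majorana operators by
$$\gamma_0=X_1\cdots X_T,\qquad i\gamma_{2j}\gamma_{2j+1}=Z_jZ_{j+1},\qquad i\gamma_{2j-1}\gamma_{2j}=X_j\quad(j<T).$$
The circuit rotates them by a matrix U ∈ SO(N). If its eigenvalues are $e^{\pm i\vartheta_k}$, the squared modulus of the trace is $\prod_k4\cos^2(\vartheta_k/2)=\det(1+U)$.

Column t contributes $KS_tR_t$ to U. Here $R_t$ rotates the planes (2j, 2j + 1) by $\pm2\theta_\ell$. The matrix $S_t$ multiplies these planes by the signs $(-1)^{m_\ell}$, so adding ζ negates U. Finally, K rotates the planes (2j − 1, 2j) by a quarter turn.

Set $V_t=R_t$ for odd t and $V_t=KR_tK^{-1}$ for even t. The two corresponding pairings of the modes form a single ring, ordered as …, 7, 6, 3, 2, 0, 1, 4, 5, 8, ….

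The random signs of a layer commute with that layer. Write them as a product of two independent uniform copies, and place one on each side. The pair flips of two consecutive layers generate $\mathcal D$, and $K^2\in\mathcal D$. The factors between layers are therefore independent and uniform on $\mathcal D$. A conjugation joins the two end factors. ∎

Primes will denote the same matrices with the estimated angles. Let $\mathbb E_\pm$ have density $\frac12\det(1\pm U)$ with respect to $\mathbb E$. Equation (2) becomes
$$\mathcal F=\tfrac12+\tfrac14(\mathbb E_+\sigma-\mathbb E_-\sigma).\tag{3}$$

The Cauchy–Binet formula gives
$$\det(1+U)=\sum_{\mathbf A}a(\mathbf A)\chi(\mathbf A),\quad a(\mathbf A)=\prod_t\det V_t[A_{t+1},A_t],\quad \chi(\mathbf A)=\prod_t\prod_{y\in A_t}\Theta_t(y).\tag{4}$$
The sum runs over cyclic sequences $\mathbf A=(A_1,\dots,A_L)$ of subsets of the ring of equal size. Two subsets define the same character of $\mathcal D$ exactly when they are equal or complementary. In particular,
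$$\mathbb E\det(z\pm U)=z^N+1.\tag{5}$$

We also need the classical walk $y_t$ that crosses each gate it meets with probability p. The sequence of gates it visits is a persistent random walk. The local central limit theorem and Hoeffding's inequality give, uniformly for p in compact subsets of (0, 1),
$$\mathbb P(y_t=y)\le\frac C{\sqrt t},\qquad \mathbb P(y_{2t}=y_0)\ge\frac c{\sqrt t},\qquad \mathbb P\big(\max_{u\le t}|y_u-y_0|\ge r\big)\le Ce^{-cr^2/t}.\tag{6}$$

## IV. Fidelity of the optimal decoder

### A. Local traces

Let w be an even integer close to $r_0\sqrt L$, with $r_0$ a large constant. Choose ⌊N/3w⌋ intervals of w sites that begin at even sites and touch no common gate. For such an interval I, let $U_I$ be the product of the layers restricted to I, and set $f_I=\operatorname{tr}U'_I$.

Write φ = 2θ and φ′ = 2θ′ for the two angles of a gate, and put $\lambda=\mathbb E\cos(\phi-\phi')$. In both models, $\mathbb E\cos\phi\cos\phi'$ and $\mathbb E\sin\phi\sin\phi'$ are positive.

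**Lemma 2.** *Under $\mathbb E_\pm$ the variables $f_I$ are independent. They satisfy $\mathbb E_\pm f_I=\pm\mu$ with $\mu\ge c\lambda^L$, and $\mathbb E_\pm f_I^2\le C$.*

*Proof.* Let J be the union of the intervals, so |J| < N/2. Average Eq. (4) over the signs outside J. A term survives only if all the $A_t$ lie in J, or all their complements do. Complementary terms are equal, by Jacobi's identity for minors of matrices in SO(N). The marginal density is therefore $\prod_I\det(1\pm U_I)$, which proves independence.

Next, $f_I=\sum_{\mathbf y}a'(\mathbf y)\chi(\mathbf y)$ is a sum over closed one-particle paths in I. Orthogonality of characters gives
$$\mu=\sum_{\mathbf y}\mathbb E\,a(\mathbf y)a'(\mathbf y)=\lambda^L\sum_{y_0\in I}\mathbb P(y_L=y_0,\ \text{the walk stays in }I),$$
with $p=\mathbb E[\sin\phi\sin\phi']/\lambda$.

Take $y_0$ in the middle half of I. A returning walk that leaves I does so in the first or the second half of its time. By Eq. (6) and time reversal, this has probability at most $Ce^{-cr_0^2}/\sqrt L$. Choosing $r_0$ large gives $\mu\ge c\lambda^L$.

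A pair of paths contributes to the second moment only if its symmetric difference has constant size. The paths must therefore coincide or be disjoint:
$$\mathbb E_\pm f_I^2=\sum_{\mathbf y}\mathbb E\,a'(\mathbf y)^2+\sum_{\mathbf y\cap\mathbf z=\emptyset}\mathbb E\,a'(\mathbf y)a'(\mathbf z)a(\mathbf y\cup\mathbf z).$$
The first sum is at most $Cw/\sqrt L$.

In the second sum, a gate visited once contributes a product of entries $|VV'|\le(V^2+V'^2)/2$. A gate visited twice contributes $\cos^2\phi'$ or $\sin^2\phi'$, according to the routing, and these add to one. The sum is thus at most
$$2\sum_{A\subset I,\ |A|=2}\mathbb P(A\text{ returns to itself after }L\text{ layers}),$$
where each gate swaps its sites with probability $\frac12\mathbb E(\sin^2\phi+\sin^2\phi')$.

In this exclusion process, the probability that two given sites are occupied is at most the product of their occupation probabilities [15]. Indeed, this holds initially. A random swap of the two sites fixes the left side and cannot decrease the right side. Any other random swap preserves the inequality by linearity. By Eq. (6), the second sum is at most $Cw^2/L\le C$. ∎

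### B. Proof of Theorem 1

Suppose $\mu\ge\mu_0$ for a constant $\mu_0>0$. Average the $f_I$ in batches of a large constant size, and take the median of the batch averages. By the Chebyshev and Hoeffding inequalities, the median is within $\mu_0/3$ of ±μ, except with probability $Ce^{-cT/\sqrt L}$. Let σ be its sign and apply Eq. (3).

For exact angles λ = 1, which proves Eq. (1). In the Gaussian model $\lambda=e^{-2g_v\epsilon^2/(1+\epsilon)^2}$, which proves (b).

For (a), compute the median for every θ′ on a grid of spacing $L^{-1/2}$ in the given interval. Use the sign of the median of largest modulus. Every grid point has μ ≥ 0, and the point nearest θ has $\mu\ge\mu_0$. If all medians are accurate to $\mu_0/3$, the selected sign is correct. A union bound finishes the proof. ∎

This decoder relies on interference. Under the Pauli twirl of the uniform model, the horizontal flips erase everything except the parities of the T rows of vertical flips. Each parity has bias $\cos^L2\theta$, so the fidelity tends to 1/2 at fixed aspect ratio.

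### C. The calibrated broadened decoder

Put $a_\pm=\det(1\pm U)$ and $b_\pm=\det(1+\omega\pm U)$. The eigenvalues of U lie on the unit circle, so $b_\pm\ge a_\pm\ge0$. At θ′ = θ, Eqs. (3) and (5) give
$$1-\mathcal F_\omega=\tfrac14\mathbb E\,\frac{a_+b_-+a_-b_+}{b_++b_-}\le\tfrac12\mathbb E\min(b_+,b_-)\le\tfrac12\mathbb E\min(a_+,a_-)+(1+\omega)^N-1 .$$
The first term on the right equals $2(1-\mathcal F_{\rm ML})$. This proves the first assertion of Theorem 2(a).

## V. Fidelity of the suboptimal decoder: uniform angles

Throughout this section (θ, θ′) is generic, $\sqrt L\le T\le L^2$, and L is large. Set
$$b=L^{1/50},\qquad \eta=e^{-4b},\qquad D=20\lceil b^{20}/20\rceil .$$

**Proposition 3.** *If σ = σ(U′) is Λ-Lipschitz in operator norm, then $|\mathcal F-\frac12|\le(1+\Lambda)e^{-3b}$.*

On SO(N), the functions $\log\det(1+\omega\pm U')$ are (N/ω)-Lipschitz. For the broadened decoder, σ is the hyperbolic tangent of half their difference. Hence Λ ≤ N/ω, and Proposition 3 completes Theorem 2(a).

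The idea is that D layers contain about D random bits per site. Their product is diffusive, so at precision η it stores only about $b^{3/2}\sqrt D$ bits per site. Its law is therefore almost invariant under local changes of the signs. We compose such changes into one that barely moves U′ but reverses a chosen term of Eq. (4).

### A. Loss of information in one segment

Let W be a segment of the circuit that starts at an odd layer and has even length between D and 2D. Define
$$Y=W'+\eta G,\qquad M=\mathbb E[\Gamma(W)\mid Y].$$
Here G has independent standard Gaussian entries. The operator Γ(W) is the action of W on the exterior algebra, whose basis vectors $e_A$ are labeled by subsets of the ring. A *wall* of A is a position y such that exactly one of y, y + 1 belongs to A.

**Lemma 4.** *If A has at least 2k walls, then $\mathbb E\|Me_A\|^2\le8^{-\lceil k/8D\rceil}$.*

*Proof.* Let $\Phi_y$ reverse the signs of sites y and y + 1. Write $\Theta_t=\prod_y\Phi_y^{\xi_{t,y}}$ with independent uniform bits ξ. A *window* I is a set of D consecutive positions beginning at an even site. Let $\xi_I$ denote the bits with y ∈ I, and let O denote all the other bits.

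*Step 1: entropy.* Let $W_t$ be the product of the first t ≤ D layers. With independent Gaussian matrices $G_1,G_2$, define a noisy pair and its mutual information with the window:
$$\mathbf Y_t=(W_t+\eta G_1,\ W'_t+\eta G_2),\qquad H_t=\mathrm I(\xi_I;\mathbf Y_t\mid O).$$
At most 4D columns of $W_t$ depend on $\xi_I$. By orthogonality of paths, $\mathbb E\,W_t(y',y)^2$ is a transition probability of the classical walk. It is therefore at most $Ce^{-c|y-y'|^2/D}$, and the same holds for $W'_t$.

The capacity bound for Gaussian channels allows an entry of mean square s at most $\frac12\log(1+s/\eta^2)$ units of information. Summing over entries gives $H_D\le CD^{3/2}b^{3/2}$.

If the first four layers are known, they can be removed by right multiplication without changing the law of the noise. The layers have period two. By the chain rule, the bits of $\xi_I$ in the first four layers have conditional mutual information $H_t-H_{t-4}$ with $\mathbf Y_t$. For some multiple t of four, this is at most $4H_D/D$. Fix this t.

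Divide these bits into D/20 groups, each covering 20 consecutive positions. The groups are independent, so their mutual informations sum to at most the joint one. Some group β of 80 bits therefore satisfies
$$\mathrm I(\beta;\mathbf Y_t\mid O)\le Cb^{3/2}D^{-1/2}\le Cb^{-17/2}.\tag{7}$$

Equation (7) also holds after translating I and β by any even number of sites. Such a translation changes an even number of gate orientations in each layer. That change is a conjugation of the layer by an element of $\mathcal D$. It only complements fixed bits and multiplies $W_t$ and $W'_t$ on the left by a fixed sign matrix.

Given a wall y of A, we can thus place I so that y is at the center of β.

*Step 2: approximate invariance.* Let ρ be the law of $\mathbf Y_t$ given O. By Eq. (7) and Pinsker's inequality, conditioning on any one value of β changes ρ by at most $Cb^{-17/4}$ in total variation, on average over O.

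Compare β = 0 with the value having one nonzero bit $\xi_{u,z}$, where u ≤ 3 and z is near the center. Setting that bit multiplies $W_t$ on the right by
$$\Phi_z,\qquad V_1^{-1}\Phi_zV_1,\qquad\text{or}\qquad (V_2V_1)^{-1}\Phi_zV_2V_1,\tag{8}$$
according to u. It multiplies $W'_t$ by the corresponding primed matrix. Right multiplication by each such pair therefore changes ρ by at most $Cb^{-17/4}$ on average. These errors add along a word in the pairs.

Lemma 6 in Appendix A shows that fixed words in these pairs generate a dense subgroup of SO(4) × SO(4), acting on four sites that include y and y + 1. We use the following form of the Solovay–Kitaev theorem [16]. If a finite symmetric set generates a dense subgroup of a compact connected semisimple Lie group, then every element is within s < 1/2 of a word of length at most $C\log^4(1/s)$.

Hence a word of length $Cb^4$ approximates $(\Phi_y,1)$ to accuracy $\eta^2$. After Gaussian smoothing at scale η, this approximation costs at most Cη in total variation. We obtain
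$$\mathbb E\,\|\rho-\rho\cdot(\Phi_y,1)\|_{\rm TV}\le Cb^{-1/4}.\tag{9}$$

*Step 3: one wall.* Write $\mathbf Y_t=(Y_1,Y_2)$. Let an overline denote the nearest element of SO(N) in Frobenius norm. Then $\mathbb E\|\overline Y_1-W_t\|\le2N\eta$. Also, Γ is N-Lipschitz on SO(N).

Let v be the unit vector along $M_t=\mathbb E[\Gamma(W_t)e_A\mid Y_2,O]$, or zero if $M_t=0$. Consider
$$\Psi=\langle v,\Gamma(\overline Y_1)e_A\rangle .$$
Since y is a wall, $\Gamma(\Phi_y)e_A=-e_A$. Thus Ψ changes sign under right multiplication by $(\Phi_y,1)$. As |Ψ| ≤ 1, Eq. (9) gives
$$\mathbb E\|M_t\|^2\le\mathbb E\|M_t\|\le\mathbb E\Psi+2N^2\eta\le Cb^{-1/4}+2N^2\eta\le\tfrac18 .$$
Revealing all layers after t can only increase the mean squared norm of a conditional expectation. Once revealed, they can be removed by left multiplication. Therefore
$$\mathbb E\,\big\|\mathbb E[\Gamma(W)e_A\mid Y,O]\big\|^2\le\tfrac18 .\tag{10}$$

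*Step 4: many walls.* Greedily choose r = ⌈k/8D⌉ walls at mutual distances at least 8D. Give each its window, and reveal all bits outside these windows.

Let $W_0$ be the segment with all window bits set to zero. Then $W=W_0g_1\cdots g_r$. The factor $g_i$ acts within distance 3D of the ith wall and depends only on bits within distance 3D + 1 of it.

The matrix $W_0'^{-1}Y$ shows the $g'_i$ in disjoint diagonal blocks with independent noise. The $g_i$ are therefore conditionally independent. Up to the isometry $\Gamma(W_0)$, the conditional mean of $\Gamma(W)e_A$ is a tensor product over the blocks. Its factors depend on disjoint sets of independent variables, and each obeys Eq. (10). This gives the bound $8^{-r}$. ∎

### B. Proof of Proposition 3

Divide the circuit into n = ⌊L/D⌋ segments, with independent observations $Y^{(i)}$ and conditional means $M^{(i)}$. Since det(1 + U) = tr Γ(U),
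$$\mathbb E[\det(1\pm U)\mid Y^{(1)},\dots,Y^{(n)}]=2+\Delta_\pm,\qquad \Delta_\pm=\sum(\pm1)^{|A_1|}\prod_iM^{(i)}(A_{i+1},A_i).$$
The sum is over cyclic sequences of nonempty proper subsets of the ring.

The law of $M^{(i)}$ is invariant under right multiplication by Γ(Θ), for $\Theta\in\mathcal D$. Two terms are thus orthogonal unless their ith sets are equal or complementary for every i. By Cauchy–Schwarz,
$$\mathbb E\Delta_\pm^2\le2^n\sum\prod_i\mathbb E\,M^{(i)}(A_{i+1},A_i)^2 .$$

Start each sequence at a set with the fewest walls, say 2k. There are at most $N^{2k}$ such sets. Sum over the subsequent sets using Lemma 4, dropping the requirement that the sequence close. This gives
$$\mathbb E\Delta_\pm^2\le n2^n\sum_{k\ge1}N^{2k}8^{-n\lceil k/8D\rceil}\le8Dn\,2^n\sum_{r\ge1}\big(N^{16D}8^{-n}\big)^r\le2^{-n}.$$
The last step holds because n is of order $L^{3/5}$, while $D\log N=O(L^{2/5}\log L)$.

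Finally, put $\hat\sigma=\sigma(\overline Y^{(n)}\cdots\overline Y^{(1)})$. The preceding bound gives $|\mathbb E_\pm\hat\sigma-\mathbb E\hat\sigma|\le2^{-n/2}$. The noise remains independent of the signs under $\mathbb E_\pm$, so $\mathbb E_\pm|\sigma-\hat\sigma|\le2\Lambda nN\eta$. Equation (3) yields
$$|\mathcal F-\tfrac12|\le2^{-n/2}+\Lambda nN\eta\le(1+\Lambda)e^{-3b}.\qquad∎$$

## VI. Fidelity of the suboptimal decoder: Gaussian angles

We now allow $g_h>0$. The transfer matrix is no longer orthogonal, so we work directly with Eq. (2).

### A. Expansion in Pauli strings

Write $\theta_\ell=\pi/4-\alpha_\ell/2$, and let $Y_\ell=\alpha_\ell\bmod2\pi(1+\epsilon)$. The variable $Y_\ell$ determines the estimated gate up to a global phase, which does not affect the coset probabilities. It does not determine the true gate.

For a vertical edge, define
$$\nu=1-\mathbb E\big|\mathbb E[e^{i\alpha}\mid Y]\big|^2=\tfrac12\mathbb E|e^{i\alpha}-e^{i\tilde\alpha}|^2,$$
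where $\tilde\alpha$ is a conditionally independent copy of α. With probability at least $c(g_v)$, the copies differ by exactly 2π(1 + ε). Hence $\nu\ge c\epsilon^2$.

Since σ depends on the angles only through Y, we may replace q in Eq. (2) by $\bar q=\mathbb E[q\mid m,Y]$.

The function q is the density of the outcomes when every qubit of the rotated state $|+\rangle_L$ is measured in the X basis. Its Fourier coefficients are therefore the expectations of $X^\delta\prod_{\ell\in\delta}e^{2i\theta_\ell Z_\ell}$ in $|+\rangle_L$. Evaluating them gives
$$\bar q(m)=\sum_\delta(-1)^{m\cdot\delta}\sum_{\mathcal C\subset\delta}\ \prod_{\ell\in\mathcal C}i\,\mathbb E[\cos\alpha_\ell\mid Y_\ell]\prod_{\ell\in\delta\setminus\mathcal C}\mathbb E[\sin\alpha_\ell\mid Y_\ell].\tag{11}$$
Here $\mathcal C$ is a trivial cycle. The set δ is a *cocycle*, meaning that it meets every plaquette in an even number of edges. Call δ *odd* if δ·ζ is odd. An odd cocycle meets every nontrivial cycle.

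Distinct configurations $(\delta,\mathcal C)$ give orthogonal terms, by the average over m and the symmetry α → −α. Let wt denote the mean square of a term. It is a product over edges:

- The two possible weights of a vertical edge of δ sum to 1 − ν.
- A horizontal edge of $\mathcal C$ has weight at most 1.
- A horizontal edge of $\delta\setminus\mathcal C$, called a *turn*, has weight at most $4g_h$.

Let v count the vertical edges of δ, and let u count the turns. Suppose $4g_h\le p$ with p > 0, and $3Te^{-\nu L/4}\le1/2$. We claim that for any set $\mathcal R$ of horizontal edges,
$$\sum_{\text{all turns in }\mathcal R}\mathrm{wt}\cdot e^{\nu v/2}p^{-u/2}\le2L\exp\big(e\sqrt p\,|\mathcal R|\big).\tag{12}$$

To see this, generate a configuration column by column. The state at column x records δ on its vertical edges and $\mathcal C$ on the incoming horizontal edges. Choose $\mathcal C$ on the vertical edges of δ. Vertex parity then fixes $\mathcal C$ on the outgoing horizontal edges. Next choose the turns. Plaquette parity then fixes δ in column x + 1. Since $(1-\nu)e^\nu\le1$, each initial state contributes at most $(1+e\sqrt p)^{|\mathcal R|}$ to the sum of $\mathrm{wt}\cdot e^{\nu v}(e/\sqrt p)^u$.

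The state at x is determined by the vertical edges of δ in columns x − 1 and x, together with the turns between them. To recover it, apply plaquette parity upward from the bottom boundary. Start at a column where the number k of these edges is smallest. There are at most $L(3T)^k$ choices of column and state. Moreover 2v + u ≥ kL, so the remaining factor $e^{-\nu v/2-u}$ is at most $e^{-\nu kL/4}$. Summing over k proves Eq. (12).

### B. Proof of Theorem 3

Let the cell (x, j) consist of the vertical edge (x, j) and, if j ≥ 1, the horizontal edge to the right of vertex (x, j). Divide the cells into a grid of rectangular blocks with sides between B and 2B. Blocks are adjacent if they touch, including at a corner.

We take $B=\lceil B_0/\nu\rceil$ for a large absolute constant $B_0$, and $p=B^{-4}$. The hypothesis on $g_h$ ensures $4g_h\le p$. We may assume min(L, T) ≥ 100B and $3Te^{-\nu L/4}\le1/2$, since otherwise the claimed bound is trivial.

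The blocks that meet δ split into connected components, and δ restricts to a cocycle on each. For a connected set $\mathcal X$ of blocks, let $h_{\mathcal X}$ be the sum of those terms of Eq. (11) for which δ is odd and meets exactly the blocks of $\mathcal X$.

If one component of δ is odd, every cycle in the other components is automatically trivial. The contribution of an odd component therefore factors out of Eq. (11). Writing −1 = 1 − 2 for each odd component gives
$$\bar q(m+\zeta)-\bar q(m)=\sum_{r\ge1}(-2)^r\sum_{\{\mathcal X_1,\dots,\mathcal X_r\}}h_{\mathcal X_1}\cdots h_{\mathcal X_r}\,\bar q_{\rm rest}.$$
The $\mathcal X_i$ are disjoint and nonadjacent. The factor $\bar q_{\rm rest}$ is the marginal density on the blocks neither in nor adjacent to them. It is nonnegative with mean one, and all the factors are independent. Consequently
$$\mathbb E|\bar q(m+\zeta)-\bar q(m)|\le\exp\Big(2\sum_{\mathcal X}\|h_{\mathcal X}\|_2\Big)-1 .\tag{13}$$

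Call a turn or a vertical edge of δ a *defect*. A block is *active* if it or an adjacent block contains a defect. Let $\mathcal A$ be the set of active blocks. Appendix C proves the following.

**Lemma 5.** *For an absolute constant $C_1$, we have $|\mathcal A|\le C_1(u+v/B)$. In every configuration contributing to some $h_{\mathcal X}$, each component of $\mathcal A$ has at least $\ell_0=\min(L,T)/10B$ blocks. A given $\mathcal A$ is compatible with at most $2^{9|\mathcal A|}$ sets $\mathcal X$.*

Given any constant $K_0$, choose $B_0$ so large that $e^{\nu v/2}p^{-u/2}\ge e^{K_0|\mathcal A|}$. Apply Eq. (12) with $|\mathcal R|\le4B^2|\mathcal A|$. The configurations with active set $\mathcal A$ then have total weight at most $2Le^{(11-K_0)|\mathcal A|}$.

At most $(8e)^k$ connected sets of k blocks contain a given block. For large $K_0$, summing over the components of $\mathcal A$ gives
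$$\sum_{\mathcal X}\|h_{\mathcal X}\|_2\le\sqrt{2L}\sum_{\mathcal A}\big(2^9e^{(11-K_0)/2}\big)^{|\mathcal A|}\le\sqrt{2L}\,\Big[\exp\Big(LT\sum_{k\ge\ell_0}e^{-k}\Big)-1\Big].$$
Equations (2) and (13), together with the trivial bound $|\mathcal F-\frac12|\le\frac12$, now give $|\mathcal F-\frac12|\le CL^2Te^{-\ell_0}$. Since $\ell_0\ge c\epsilon^2\min(L,T)$, Theorem 3 follows. ∎

## VII. Discussion

These examples realize the distinction proposed in Ref. [4] in an extreme form. Success of the calibrated likelihood decoder does not imply any size-independent tolerance to miscalibration. In the uniform model the loss is avoidable, because Theorem 1(a) decodes from a single syndrome without knowing the angle.

The two proofs of failure use different mechanisms. Theorem 3 uses the tails of the Gaussian, through which one estimated gate corresponds to several true gates. Its constant is therefore very small when $g_v$ is small. Theorem 2 has no such ambiguity. There the information is lost when the miscalibrated gates are multiplied together and the product is read at finite precision. We have not optimized the exponent 1/50, and the sizes required by that proof are far beyond practical ones.

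Three questions remain open.

1. We have not removed the broadening in Theorem 2(a). A bound on the probability that U′ has an eigenvalue extremely close to ±1 would do so.
2. We prove optimal decodability only when the horizontal angles equal π/4 exactly. Neither phase diagram of Ref. [4] is settled for isotropic errors.
3. We establish a non-decodable phase, but do not compute its conductance or show that it is a thermal metal.

## Appendix A: Local words

Label the sites so that (0, 1) and (2, 3) are gates of $V_1$.

**Lemma 6.** *For generic (θ, θ′), finitely many fixed words in the pairs (8), with 1 ≤ z ≤ 5, generate a dense subgroup of SO(4) × SO(4) on sites 0, …, 3.*

*Proof.* Suppose $\Phi_z$ straddles two gates of a layer V. Conjugating by it reverses both gates. Thus $V^{-1}\Phi_zV\Phi_z$ is a product of two rotations by ±4θ. Conjugation by $\Phi_{z+2}$ reverses only the second rotation. Multiplying the two elements leaves a rotation by ±8θ on the first gate alone.

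Apply this to $V_1$, and then to $V_2$ with everything conjugated by $V_1$. Up to a common conjugation by $V_1$, which preserves the span of the four sites, we obtain rotations in the planes (0, 1), (1, 2) and (2, 3). Their angles are 8θ in the first factor and 8θ′ in the second.

Consider the first two rotations in one factor SO(3). Their axes are perpendicular, and their common angle is not a multiple of π/2. A proper closed subgroup of SO(3) either preserves an axis or is polyhedral. In the first case, all its rotations of order greater than two share that axis. In the second, no two threefold axes and no two fivefold axes are perpendicular. So each projection is dense.

By Goursat's lemma, the closure in SO(3) × SO(3) is either the whole group or the graph of an automorphism. Automorphisms preserve rotation angles, and cos 8θ ≠ cos 8θ′ for a generic pair. The closure is therefore the whole group. The same holds on sites 1, 2, 3, and the two overlapping copies of SO(3) generate SO(4). ∎

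## Appendix B: Cylinders of fixed height

We prove Theorem 2(b). The pair (U, U′) is a product of L/2 independent, identically distributed elements of SO(N) × SO(N). Each pair in Eq. (8) is a ratio of two possible values of a four-layer product. By Lemma 6, applied around the ring, these ratios generate a dense subgroup.

The step distribution therefore lies in no proper closed subgroup, and in no coset of a proper closed normal subgroup. Under these conditions the product converges weakly to Haar measure [17]. Thus U and U′ become independent Haar matrices.

The unbroadened σ(U′) is bounded and continuous almost everywhere. Also, det(1 + U) − det(1 − U) has Haar mean zero. Equation (3) gives $\mathcal F_{\rm sub}\to1/2$.

For the calibrated decoder, the inequality $2ab/(a+b)\le\sqrt{ab}$ gives
$$1-\mathcal F_{\rm opt}\le\tfrac14\,\mathbb E\prod_{k=1}^T2|\sin\vartheta_k| .$$
Under Haar measure, the variables $x_k=\cos\vartheta_k$ have density proportional to $\prod_{j<k}(x_j-x_k)^2\prod_k(1-x_k^2)^{-1/2}$. The expectation is therefore $2^T$ times a product of ratios of squared norms of monic Legendre and Chebyshev polynomials. It equals
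$$\frac4\pi\prod_{k=1}^{T-1}\frac{2\cdot16^k}{\pi(2k+1)\binom{2k}{k}^2}.$$
The kth factor is $1-1/(4k)+O(k^{-2})$, so the product is $O(T^{-1/4})$. ∎

## Appendix C: Geometry of the active blocks

We prove Lemma 5.

*Size.* Suppose the vertical edge (x, j) lies in δ. Then there is a vertical edge of δ in column x + 1 or x + 2 within height one of it, or a turn on row j or j + 1 between columns x and x + 2. Otherwise, plaquette parity would make rows j and j + 1 agree between columns x + 1 and x + 2, with boundary rows counted as empty. Vertex parity would make them agree between columns x and x + 1. The plaquette to the right of (x, j) would then have odd parity.

Iterating, within distance B + 2 of every defect there is a turn or there are at least B/2 vertical edges of δ. This proves $|\mathcal A|\le C_1(u+v/B)$.

*Counting.* In and immediately around an inactive block, the parity rules leave two possibilities. The block is *empty*, with no edge in δ, or *frozen*, with every horizontal edge in $\mathcal C$ and no vertical edge in δ. Adjacent inactive blocks have the same type. Those on a rough boundary are empty, because a boundary plaquette has only one horizontal edge.

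Thus $\mathcal X$ is determined by its intersection with $\mathcal A$ and by the types of the components of the complement of $\mathcal A$. There are at most $8|\mathcal A|$ such components, which gives the bound $2^{9|\mathcal A|}$.

*Components.* Suppose a component $\mathcal K$ of $\mathcal A$ has fewer than $\ell_0$ blocks. It misses many rows and columns of blocks. Cut the cylinder along a distant column. Let $\overline{\mathcal K}$ consist of all blocks outside the exterior component of the complement of $\mathcal K$.

We use the following fact [18]. If triangles generate the cycle space of a graph, then the neighbors of a connected set that lie in one component of its complement form a connected set. The exterior neighbors of $\mathcal K$ are therefore connected. They are inactive, so they are all empty or all frozen.

If they are empty, the connected set $\mathcal X$, which meets $\mathcal K$, lies in $\overline{\mathcal K}$. Then δ misses a column and cannot be odd.

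If they are frozen, $\overline{\mathcal K}$ does not reach a rough boundary. Move through its columns from left to right. Plaquette parity keeps every vertical edge out of δ, and vertex parity then puts every outgoing horizontal edge in $\mathcal C$. So $\overline{\mathcal K}$ contains no defect, although $\mathcal K$ contains one.

Both cases are impossible. ∎
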